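# A SHORT PROOF THAT BAYES ESTIMATES OF LOCATION CAN BE INCONSISTENT

Claude

*Autonomous unpublished manuscript*

Diaconis and Freedman showed that the Bayes estimate of a center of symmetry can be inconsistent when the center has a normal prior and the error law has a symmetrized Dirichlet prior with Cauchy base measure. For a suitable smooth sampling density, the estimate is close to each of two wrong values with probability near ½. We give a short proof, including the computation of the posterior. A crude bound and Sperner's theorem take the place of Laplace's method. The proof also yields an explicit density and a rate for the two probabilities.

*Key words and phrases.* Consistency, location problem, Dirichlet prior, Sperner's theorem.

**1. Inconsistency in the location problem.** A quantity is measured many times. The errors are symmetric about zero, but their distribution is otherwise unknown. If they are bounded, the average of the measurements converges to the right answer. A Bayesian might instead put a prior on the quantity and on the error distribution, and report the posterior mean. Theorem 2 of Diaconis and Freedman (1986a), the central counterexample of that paper, says that this can fail for a natural prior. Our object is to prove that theorem as simply as possible.

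The results are stated in this section, and earlier work is reviewed in Section 2. Section 3 gives the argument. Two direct calculations are left to the appendices.

*The prior.* The model is $X_i=\theta+\varepsilon_i$. The parameter $\theta$ has a prior density $f$ which is continuous and strictly positive, with $\int|\theta|f(\theta)\,d\theta<\infty$. Independently of $\theta$, a distribution $G$ is drawn from the Dirichlet prior with base measure $a\,g(x)\,dx$, where $a>0$ and $g$ is the probability density

$$g(x)=\text{const.}\,(1+x^2)^{-\beta},\qquad \beta>\tfrac12 .$$

Given $\theta$ and $G$, the errors are independent draws from the average of $G$ and its reflection about $0$. These assumptions hold throughout. In the original example, $f$ is standard normal and $\beta=1$.

Write $\theta_{ij}=\frac12(X_i+X_j)$ and $d_{ij}=\frac12(X_i-X_j)$, and let $\delta_t$ be point mass at $t$. Call the data *generic* if the $X_i$ are distinct and the $\theta_{ij}$, $i<j$, are distinct. A sample from a density is almost surely generic. The following formula is due to Diaconis and Freedman; it is derived in Appendix A.

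THEOREM 1. *For generic data, the posterior law of $\theta$ is*

$$\pi_n(d\theta)\ \propto\ \prod_{k=1}^n g(X_k-\theta)\ \nu_n(d\theta),\tag{1.1}$$

*where*

$$\nu_n(d\theta)=f(\theta)\,d\theta+\kappa\sum_{i<j}\frac{f(\theta_{ij})}{g(d_{ij})}\,\delta_{\theta_{ij}}(d\theta)\tag{1.2}$$

*and $\kappa=1/(4a)$.*

*The counterexample.* The Bayes estimate is $\hat\theta_n=\int\theta\,\pi_n(d\theta)$. The distance from the posterior to a point $t$ will be measured by

$$D_n(t)=\int|\theta-t|\,\pi_n(d\theta)\ \ge\ |\hat\theta_n-t|.$$

Suppose the $X_i$ are really independent, with a density $h$ symmetric about $0$, so that the true location is $0$. The symbols $P$ and $E$ refer to this sampling distribution.

THEOREM 2. *Define $\pi_n$ by (1.1) and (1.2), with any fixed $\kappa\ge0$. Suppose the symmetric density $h$ vanishes off $[-\frac54,\frac54]$, and*

$$E\left\{\frac{1-X_1^2}{(1+X_1^2)^2}\right\}<0.\tag{1.3}$$

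*Then there is a $\gamma\in(0,1)$, depending only on $h$, for which* (a) *and* (b) *hold.*

(a) *Fix $r\in(0,\gamma)$, and let $t$ be $\gamma$ or $-\gamma$. Each of $P\{D_n(t)<r\}$ and $P\{|\hat\theta_n-t|<r\}$ is*

$$\tfrac12+O(n^{-1/2}\log n).$$

(b) *Almost surely, $\int\big||\theta|-\gamma\big|\,\pi_n(d\theta)\to0$ and $\liminf D_n(\gamma)=\liminf D_n(-\gamma)=0$. In particular, $\limsup\hat\theta_n=\gamma$ and $\liminf\hat\theta_n=-\gamma$.*

(c) *There is an $h$ satisfying the hypotheses which is infinitely differentiable, has a strict global maximum at $0$, and is positive on $(-\frac54,\frac54)$.*

REMARKS. (1) Parts (a) and (c) contain Theorem 2 of Diaconis and Freedman (1986a). They also give its extension to a $t$ base measure with $d$ degrees of freedom: take $\beta=(d+1)/2$ and change scale by $\sqrt d$.

(2) When $a=1$, the formula printed as Theorem 1 of that paper has $\kappa=\frac12$, while our calculation gives $\frac14$. Theorem 2 covers both. The case $\kappa=0$ is the Dirichlet prior without symmetrization.

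(3) Among symmetric densities vanishing off $[-\frac54,\frac54]$, condition (1.3) is also necessary for inconsistency. See Appendix B.

Here is the idea. The measure $\nu_n$ has mass $O(n^2)$ and is at least $f(\theta)\,d\theta$. So the posterior lives where the log likelihood is within $O(\log n)$ of its maximum. By the law of large numbers, such points lie near $\gamma$ or $-\gamma$. They seldom lie near both, because each change of an observation from $-x$ to $x$, with $x\ge1$, tilts the contest toward $\gamma$ by a definite amount. By symmetry, the two sides win equally often.

**2. Connections with earlier work.** The example, the posterior formula, the function $H$ below, and the oscillation between its two minima all come from Diaconis and Freedman (1986a, b). They build on the examples of Freedman and Diaconis (1982) for $M$-estimators. Doss (1984) has parallel results for other priors.

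The argument sketched in Diaconis and Freedman (1986a), with details in (1986b), has three parts. The continuous component of the posterior is shown to dominate the discrete one. The continuous component is then estimated by Laplace's method near $\pm\gamma$. Finally, $h$ is obtained by smoothing a two-point law. In the present proof the two components are never compared, and nothing is expanded around $\pm\gamma$. Neither the curvature of $H$ there nor the central limit theorem is needed. The smoothing argument is replaced by the criterion (1.3). We have not seen that criterion, or the rate in (a), stated elsewhere.

The tools are old. Lemma 1 bounds a posterior by treating its numerator and denominator separately, as in Schwartz (1965). Lemma 2 is a case of the principle of Berk (1966): under an incorrect model, the posterior gathers near the best-fitting parameters, although it need not converge. Lemma 3 adapts the argument of Erdős (1945) for the Littlewood–Offord problem. Erdős considered sums with random signs, and we apply his argument to a difference of two maximized log likelihoods.

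Linero (2026) gives an elementary example of inconsistency in which a prior is put on the total mass of a Dirichlet base measure. That example has a different mechanism and does not give the location theorem.

**3. The argument for inconsistency.** We use only three facts about $h$: it is symmetric, it vanishes off $[-\frac54,\frac54]$, and it satisfies (1.3). Put

$$\rho(x)=\log(1+x^2),\qquad S_n(\theta)=\sum_{k=1}^n\rho(X_k-\theta),\qquad H(\theta)=E\,\rho(X_1-\theta).$$

Appendix B shows by differentiation that $H$ attains its minimum at exactly two points $\pm\gamma$, with $0<\gamma<1$. It also exhibits the density required for (c).

Since $|\rho'|\le1$, we have $|S_n'|\le n$. Since the data lie in $[-2,2]$, the function $S_n$ decreases on $(-\infty,-2]$ and increases on $[2,\infty)$. So it attains its minimum $m_n$ at some $T\in[-2,2]$. The set of near-minimizers is

$$A_n=\{\theta: S_n(\theta)\le m_n+8\log n\}.$$

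Below, $n\ge 2$, and $c$ and $C$ are positive constants, depending on neither $n$ nor the data, whose values may change.

LEMMA 1. $\displaystyle\int_{A_n^c}(1+|\theta|)\,\pi_n(d\theta)\le C/n.$

PROOF. The posterior is proportional to $w\,d\nu_n$, where $w=\exp\{-\beta(S_n-m_n)\}$. On $[T,T+1/n]$ we have $w\ge e^{-\beta}$, and $f$ is bounded away from $0$ on $[-2,3]$. Hence $\int w\,d\nu_n\ge c/n$.

Off $A_n$ we have $w\le n^{-8\beta}\le n^{-4}$. Also $\int(1+|\theta|)\,d\nu_n\le Cn^2$, because all the $\theta_{ij}$ and $d_{ij}$ lie in $[-2,2]$. So the integral in the lemma is at most $n^{-4}\cdot Cn^2/(c/n)$. □

Now fix $r\in(0,\gamma)$ and let $I=[\gamma-\frac12r,\ \gamma+\frac12r]$. This is a compact subinterval of $(0,2)$.

LEMMA 2. $P\{A_n\not\subset I\cup(-I)\}\le Ce^{-cn}.$

PROOF. Let $K$ be the closure of $[-2,2]\setminus(I\cup(-I))$. Choose $\eta>0$ so that $H\ge H(\gamma)+3\eta$ on $K$. Choose a finite $F\subset K$ which comes within $\eta$ of every point of $K$.

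For $t\in F$, the difference $S_n(t)-S_n(\gamma)$ is a sum of $n$ independent, identically distributed, bounded variables with mean at least $3\eta$. Such a sum falls $\eta n$ below its mean with exponentially small probability (Hoeffding, 1963). So, off an event of probability at most $Ce^{-cn}$, we have $S_n\ge m_n+2\eta n$ on $F$.

Then $S_n\ge m_n+\eta n$ on $K$, because $|S_n'|\le n$. The same holds outside $[-2,2]$ by monotonicity, since $\pm2\in K$. Finally, $\eta n>8\log n$ for large $n$. □

The next lemma uses the theorem of Sperner (1928): if no member of a family of subsets of an $N$-point set contains another, the family has at most $\binom N{\lfloor N/2\rfloor}$ members. This number is at most $2^N/\sqrt{N+1}$.

LEMMA 3. $P\{A_n\text{ meets both }I\text{ and }-I\}\le Cn^{-1/2}\log n.$

PROOF. On the event in question, $|\Delta|\le8\log n$, where

$$\Delta=\min_{-I}S_n-\min_I S_n .$$

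By compactness, there is a $\lambda>0$ such that

$$\rho(x+\theta)-\rho(x-\theta)\ge\lambda\qquad\text{for }1\le x\le2\text{ and }\theta\in I.$$

For such $x$, changing one observation from $-x$ to $x$ lowers $S_n$ by at least $\lambda$ throughout $I$, and raises it by at least $\lambda$ throughout $-I$. So it raises $\Delta$ by at least $2\lambda$.

Condition on all the $|X_k|$, and on the signs of the observations with $|X_k|<1$. Let $N$ be the number of remaining observations. By symmetry, $J=\{k:X_k\ge1\}$ is uniform over the subsets of their indices. Now $\Delta$ is a function of $J$, and

$$J\subsetneq J'\quad\text{implies}\quad\Delta(J')\ge\Delta(J)+2\lambda .$$

By Sperner's theorem, $\Delta$ falls in any given half-open interval of length $2\lambda$ with conditional probability at most $(N+1)^{-1/2}$. Covering $[-8\log n,8\log n]$ by such intervals gives

$$P\{|\Delta|\le8\log n\}\le C\log n\cdot E\{(N+1)^{-1/2}\}.$$

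Here $N$ is binomial, with success probability $p=P\{|X_1|\ge1\}$, and $p>0$ by (1.3). Since $E\{(N+1)^{-1}\}\le1/[(n+1)p]$, the Cauchy–Schwarz inequality finishes the proof. □

PROOF OF THEOREM 2(a, b). Let $B_n^+=\{A_n\subset I\}$ and $B_n^-=\{A_n\subset -I\}$. These events are disjoint, because $A_n$ is nonempty. They are equally likely, because reflecting the data reflects $A_n$. By Lemmas 2 and 3, each has probability $\frac12-O(n^{-1/2}\log n)$.

On $B_n^\pm$, Lemma 1 gives $D_n(\pm\gamma)\le\frac12r+C/n$. So for large $n$,

$$B_n^\pm\subset\{D_n(\pm\gamma)<r\}\subset\{|\hat\theta_n\mp\gamma|<r\}.\tag{3.1}$$

The two events on the right are disjoint, since $r<\gamma$. This proves (a).

By Lemma 2 and the Borel–Cantelli lemma, almost surely $A_n\subset I\cup(-I)$ for all large $n$. For such $n$, Lemma 1 gives $\int\big||\theta|-\gamma\big|\,d\pi_n\le\frac12r+C/n$.

The event that $B_n^+$ occurs infinitely often has probability at least $\frac12$. It is unchanged by finite permutations of the independent, identically distributed $X_i$, so its probability is $0$ or $1$ (Hewitt and Savage, 1955). Thus it is almost sure, and likewise for $B_n^-$. Use (3.1) and let $r\to0$ along a sequence to get (b). □

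**4. Conclusion.** The Dirichlet prior is meant to free the statistician from a parametric model for the errors. On bounded generic data, however, the posterior for $\theta$ is the Cauchy or $t$ likelihood multiplied by a measure of only polynomial size. That measure is worth $O(\log n)$ on the scale of the log likelihood. In the example, this is too little to recover the true center, and usually too little to affect the choice between the two false ones.

## APPENDIX A

**Computing the posterior.** In this appendix, probabilities are computed under the prior. We may write $\varepsilon_k=\sigma_kY_k$, where the $Y_k$ are a sample from $G$ and the $\sigma_k$ are independent fair signs.

The $Y_k$ can be generated by the urn scheme of Blackwell and MacQueen (1973). Given $Y_1,\dots,Y_k$, the next value is a fresh draw from $g$ with probability $a/(a+k)$. For each $i\le k$, it is a copy of $Y_i$ with probability $1/(a+k)$. Put two indices in the same block if they descend from the same fresh draw. Let $p_n>0$ be the chance that all $n$ blocks are singletons. The chance that $\{i,j\}$ is the only larger block is then $p_n/a$.

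PROOF OF THEOREM 1. Two indices in one block with the same sign give a tie among the $X_k$. Two indices $i,j$ in one block with opposite signs give $\theta_{ij}=\theta$. So generic data rule out blocks of size three or more, and allow at most one block of size two. Two cases remain.

CASE 1. All blocks are singletons. This has probability $p_n$. Since $g$ is symmetric, the conditional density of $(\theta,X_1,\dots,X_n)$ is

$$f(\theta)\prod_k g(x_k-\theta).$$

CASE 2. The only larger block is $\{i,j\}$, and $\sigma_i\ne\sigma_j$. For each $i<j$, this has probability $p_n/(2a)$. Now $(X_i,X_j)=(\theta+\varepsilon_i,\ \theta-\varepsilon_i)$, a change of variables whose Jacobian has absolute value $2$. So $\theta=\theta_{ij}$, and the conditional density of the data is

$$\tfrac12f(\theta_{ij})\,g(d_{ij})\prod_{k\ne i,j}g(x_k-\theta_{ij})=\frac{f(\theta_{ij})}{2g(d_{ij})}\prod_{k}g(x_k-\theta_{ij}).$$

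Adding the cases, the joint law of parameter and data, restricted to generic $x$, is

$$p_n\prod_k g(x_k-\theta)\ \nu_n(d\theta)\,dx$$

with $\kappa=1/(4a)$. Normalizing in $\theta$ gives (1.1). □

REMARKS. (1) The marginal density of the data is positive on the generic set, whose complement is Lebesgue null. So all versions of the posterior agree almost surely when sampling from a density.

(2) Without symmetrization there are no signs, and only Case 1 gives generic data. Then $\kappa=0$.

## APPENDIX B

**The function $H$ and the density $h$.**

LEMMA B.1. *Under the hypotheses of Theorem 2, $H$ attains its minimum at exactly two points $\pm\gamma$, and $0<\gamma<1$.*

PROOF. Put $s=1+\theta^2$ and $y=X_1^2$, so that $0<y\le25/16$ almost surely. Let

$$q=[1+(X_1-\theta)^2][1+(X_1+\theta)^2]=(s-y)^2+4y.$$

By symmetry, $H(\theta)=\frac12E\log q$. Since $q\ge1$ and $y$ is bounded, we may differentiate under the expectation:

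$$H'(\theta)=\frac{2\theta}{s}\,\psi(s),\qquad\text{where}\quad\psi(s)=E\,\frac{s(s-y)}{q},$$

and

$$\psi'(s)=E\,\frac{y\,[8s-(s-y)^2-4y]}{q^2}.$$

For $1\le s\le2$ we have $|s-y|\le s$, so the bracket is at least $8s-s^2-\frac{25}4\ge\frac34$. Thus $\psi$ is strictly increasing on $[1,2]$. It is positive on $[2,\infty)$, where $s>y$. And (1.3) says that $\psi(1)<0$.

So $\psi$ changes sign just once, at a point $1+\gamma^2$ with $0<\gamma<1$. The even function $H$ is therefore strictly decreasing on $[0,\gamma]$ and strictly increasing on $[\gamma,\infty)$. □

PROOF OF THEOREM 2(c). Let $b$ be the density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$ and zero elsewhere. Put $b_u(x)=b(x/u)/u$, and take

$$h(x)=0.48\,b_{0.05}(x-1.2)+0.48\,b_{0.05}(x+1.2)+0.03\,b_{0.001}(x)+0.01\,b_{1.25}(x).$$

This density is symmetric, infinitely differentiable, and positive exactly on $(-\frac54,\frac54)$. The first three terms have disjoint supports, and heights $9.6\,b(0)$, $9.6\,b(0)$ and $30\,b(0)$. The last term is largest at $0$. So $h$ has a strict global maximum at $0$.

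The integrand in (1.3) is at most $1$ everywhere. It is below $-0.045$ when $1.15\le|x|\le1.25$, because there $x^2-1>0.32$ and $(1+x^2)^2<7$. That region has probability at least $0.96$. So the expectation is at most $0.04-(0.96)(0.045)<0$. □

REMARK. Suppose $h$ is symmetric and vanishes off $[-\frac54,\frac54]$, but (1.3) fails. Then $\psi(1)\ge0$, so $\psi>0$ on $(1,\infty)$ and $H$ has its unique minimum at $0$. The proof of Lemma 2 applies with $\gamma=0$ and $I=[-\frac12r,\frac12r]$, for any $r\in(0,1)$. With Lemma 1 and the Borel–Cantelli lemma, it gives $D_n(0)\to0$ almost surely. This proves Remark (3) of Section 1.
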